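# Statistical Query Bounds for Convolutional Networks with a Single Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-hidden-layer ReLU network with one convolutional filter and an unknown output layer is a basic model in the theory of learning convolutional neural networks (CNNs). Polynomial-time learners are known when the patches are disjoint or overlap by less than half. The case of larger overlap, which includes stride one, has remained open even for Gaussian inputs. We determine its statistical query complexity under Gaussian inputs and zero-mean label noise. For a $p\times p$ filter it is $2^{\Theta(p/\log p)}$, up to polynomial factors. The upper bound is a proper learning algorithm with this running time and no non-degeneracy assumption. The lower bound holds even when the output layer is known, and for correlational queries it also holds with exact labels. For a one-dimensional, single-channel filter of length $p$, the exponent is $\sqrt p$ up to a logarithmic factor.

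## 1. Introduction

CNNs are a standard tool for images and signals. A convolutional layer applies the same filter to many patches of its input, so a wide layer has few parameters and can be estimated from few examples. Whether weight sharing also makes learning computationally easy is much less clear.

The question has mostly been studied for one filter followed by a ReLU and a linear output layer. For arbitrary output weights, polynomial-time algorithms require disjoint patches (Du et al., 2018; Cao and Gu, 2019) or a stride larger than half the filter size (Du and Goel, 2018). Most layers in use have stride one. For such layers, to our knowledge, neither a polynomial-time algorithm nor a superpolynomial lower bound was known under Gaussian inputs.

We settle this question in the statistical query model. Our analysis is related to tensor methods for fully connected networks (Janzamin et al., 2015) and to the lower bound of Diakonikolas et al. (2020). For a convolutional layer, the $q$-th tensor powers of the neurons have a Toeplitz Gram matrix, whose symbol is the $q$-fold self-convolution of the power spectrum of the filter. Both of our bounds come from determining how small this self-convolution can be. We make three contributions.

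- We give a proper learner for every filter, stride and output layer. On images with $p\times p$ filters and $\mathrm{poly}(p)$ channels, its running time is $2^{O(p/\log p)}$ times a polynomial.
- We prove a matching lower bound for all statistical query algorithms.
- For one-dimensional filters with $r$ weights, we show that either the layer is well conditioned or the filter lies in a set with a small cover. This gives an exponent of $\widetilde O(\sqrt r)$, which is optimal for a single channel up to the logarithm.

Section 2 reviews related work and Section 3 fixes notation. Section 4 states and proves the main theorem. Section 5 treats strides, leaky activations and gradient methods. Section 6 compares the bounds with earlier ones, and Section 7 concludes.

## 2. Related Work

Brutzkus and Globerson (2017) showed that gradient descent learns a filter with disjoint patches and average pooling under Gaussian inputs. The Convotron algorithm of Goel et al. (2018) allows overlapping patches, symmetric inputs and zero-mean label noise, again with average pooling. Du et al. (2018) and Cao and Gu (2019) learn an unknown output layer for disjoint patches. The closest positive result is that of Du and Goel (2018), who learn both layers for filter size $r$ and stride at least $\lfloor r/2\rfloor+1$, under symmetric isotropic inputs. Yang et al. (2026) estimate filters through Stein's identity under non-degeneracy conditions.

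A CNN with $k$ patches can also be treated as a fully connected network of width $k$. Diakonikolas and Kane (2024) learn such networks in dimension $d$ to error $\varepsilon$ in time $(dk/\varepsilon)^{O(k)}$. Fully polynomial algorithms exist for positive output weights (Zheng, 2026; Diakonikolas et al., 2026). Tensor methods (Janzamin et al., 2015; Awasthi et al., 2021) allow signed weights, but assume a lower bound on a least singular value. Superpolynomial query lower bounds were proved by Goel et al. (2020) and Diakonikolas et al. (2020), and by Kiani et al. (2024) for architectures with symmetries. These constructions use a growing number of separately chosen weight vectors, whereas ours has one.

Several of our tools are known. Lin and Zhang (2019) cover a convolutional layer by covering its filter, and use the Toeplitz form of the Gram matrix of the patches to bound its largest eigenvalue. We use both facts, but need the smallest eigenvalue for tensor powers. Recovering a component from two contractions of a tensor is Jennrich's method (see Leurgans et al., 1993). Our hard filters use a discrete form of the product construction of Ingham (1934). Suppressing low-degree Hermite components by alternating signs, and then taking nearly orthogonal copies, follows Diakonikolas et al. (2020).

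## 3. Preliminaries

### 3.1 Convolutional Networks

The input has $c$ channels on the grid $\{0,\dots,n-1\}^D$, so its dimension is $d=cn^D$. The grid dimension $D$ is a fixed constant. A filter $w$ has $c$ channels on $\{0,\dots,p-1\}^D$, and hence $r=cp^D$ weights.

For each of the $k$ positions $j\in\{0,\dots,n-p\}^D$, let $P_j\in\mathbb R^{r\times d}$ extract the patch with corner $j$, and let $w_j=P_j^\top w$. With $\sigma(t)=\max(t,0)$, the target is
$$f(x)=f_{a,w}(x)=\sum_j a_j\,\sigma(\langle w_j,x\rangle),\qquad \|w\|=1,\quad \|a\|\le 1 .$$
Other strides reduce to this case (Section 5.1).

Examples follow the probabilistic concept model, as in Goel et al. (2018):
$$x\sim N(0,I_d),\qquad \mathbb E[y\mid x]=f(x),\qquad \mathrm{Var}(y\mid x)\le1 .$$
Norms and inner products of functions are taken in $L^2(N(0,I_d))$. Norms of vectors and tensors are Euclidean, and unmarked matrix norms are operator norms.

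A learner *reaches error* $\varepsilon\in(0,1/2]$ if it outputs $\hat f$ with $\|\hat f-f\|\le\varepsilon$ with probability at least $2/3$. It is *proper* if $\hat f$ has the same architecture. Since $\sigma$ is 1-Lipschitz,
$$\|f_{a,w}\|\le\sqrt k\,\|a\|,\qquad \|f_{a,w}-f_{a,w'}\|\le\sqrt k\,\|w-w'\|. \tag{1}$$
Throughout, $\delta=\varepsilon/(4\sqrt k)$.

### 3.2 Statistical Queries

A *statistical query* (Kearns, 1998) is a function $\phi(x,y)\in[-1,1]$. The oracle returns $\mathbb E\phi$ up to an arbitrary error of size at most $\tau$, the *tolerance*. A *correlational query* is a function $\psi(x)$ with $\|\psi\|\le1$, and the oracle returns $\mathbb E[y\psi]=\langle f,\psi\rangle$ up to $\tau$. The *cost* of a learner is the larger of its number of queries and $1/\tau$.

Suppose $\mathbb E(y\psi)^2\le v$. Clipping $y\psi$ at $\pm2v/\tau$ changes its mean by at most $\tau/2$. The correlational query can therefore be answered by one statistical query of tolerance $\tau^2/(4v)$. Statistical queries can in turn be answered from examples, by Hoeffding's inequality. Running times count real arithmetic operations, with standard linear algebra taken to be polynomial time.

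### 3.3 Hermite Tensors and the Power Spectrum

Let $\sigma_q$ be the coefficients of $\sigma$ in the orthonormal Hermite basis $\mathrm{He}_q/\sqrt{q!}$. Then $\sum_q\sigma_q^2=1/2$. For even $q\ge2$, two integrations by parts give
$$\sigma_q^2=\frac{((q-3)!!)^2}{2\pi\,q!}\ge\frac{q^{-5/2}}9 . \tag{2}$$
Define $T_q(a,w)=\sum_ja_jw_j^{\otimes q}$. For unit filters, the Hermite expansion (see O'Donnell, 2014) gives
$$\langle f_{a,w},f_{a,w'}\rangle=\sum_{q\ge0}\sigma_q^2\,\langle T_q(a,w),T_q(a,w')\rangle . \tag{3}$$

Consider an entry of $T_q(a,w)$ whose index contains coordinate $i$ exactly $m_i$ times. This entry, multiplied by $\sigma_q$, equals $\langle f,\psi\rangle$ for $\psi=\prod_i\mathrm{He}_{m_i}(x_i)/\sqrt{q!}$. Here $\|\psi\|\le1$, and Gaussian hypercontractivity gives $\mathbb E(y\psi)^2\le k\,3^{q+1}$. So for even $q$, each entry can be estimated to accuracy $\eta$ at cost $(k2^q/\eta)^{O(1)}$.

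Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\mu$ be the uniform probability measure on $\mathbb T^D$. Convolutions on $\mathbb T^D$ are taken with respect to $\mu$. Write $\hat a(\theta)=\sum_ja_je^{\mathrm i j\cdot\theta}$, and define $\hat w(\theta)\in\mathbb C^c$ channel by channel in the same way.

The *power spectrum* $S(\theta)=\|\hat w(\theta)\|^2$ is a probability density and a trigonometric polynomial of degree less than $p$ in each variable. Since $\langle w_j,w_{j'}\rangle=\int e^{\mathrm i(j-j')\cdot\theta}S\,d\mu$, for every coefficient vector $a$ and every $q\ge1$ we have
$$\|T_q(a,w)\|^2=\int|\hat a|^2\,S^{*q}\,d\mu , \tag{4}$$
where $S^{*q}$ is the $q$-fold convolution of $S$ with itself.

## 4. Complexity Bounds for a Single Filter

We first define the quantities that appear in the main theorem.

**Definition 1.** For a filter of side $p$ with $r$ weights, let
$$\ell=\ln(2r),\qquad \Phi=\frac{p}{\ln(2+p/\ell)},\qquad \Psi=\min\{\Phi,\sqrt r\}.$$

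**Theorem 2.**

1. There is a proper statistical query learner that reaches error $\varepsilon$ on every target, with cost and running time
$$(d/\varepsilon)^{O(1)}\exp\Big(O\big(\min\{\Phi,\ \sqrt r\,\ln(d/\varepsilon)\}\big)\Big).$$
The same bound holds for its time and sample size when it is run on random examples.
2. There are absolute constants $C,c_0>0$ such that, if $n\ge2p-1$ and $\Psi\ge C\ell$, every statistical query learner that reaches error $p^{-5}$ has cost at least $e^{c_0\Psi}$. This holds for improper learners that know $a$, with noise bounded by $2$. For correlational queries it also holds with exact labels.

**Remark 3.** If $\Psi<C\ell$, then $e^{\Psi}$ is polynomial in $r$, so the condition in part 2 loses only polynomial factors. If $D\ge2$ or $c\ge p$, then $r\ge p^2$ and $\Psi=\Theta(\Phi)$. The complexity at error $p^{-5}$ is then $e^{\Theta(\Phi)}$, up to factors polynomial in $d$. For $c\le\mathrm{poly}(p)$ this is $2^{\Theta(p/\log p)}$.

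The proof has the following outline.

$$\text{lower bounds on }S^{*q}\ \xrightarrow{(a)}\ \text{candidate filters}\ \xrightarrow{(b)}\ \text{part 1}$$
$$\text{filters with concentrated spectrum}\ \xrightarrow{(c)}\ \text{nearly orthogonal networks}\ \xrightarrow{(d)}\ \text{part 2}$$

- Section 4.1 bounds $S^{*q}$ from below. By (4), this bounds the least singular value of the tensorized layer.
- Sections 4.2 and 4.3 carry out $(a)$ and $(b)$, by tensor decomposition, covering and least squares.
- Section 4.4 constructs the hard filters and carries out $(c)$. Section 4.5 carries out $(d)$.

### 4.1 Conditioning Bounds for a Convolutional Layer

We use Pollard's theorem (Pollard, 1974). Let $P$ be prime, let $A,B\subseteq\mathbb Z/P\mathbb Z$, and let $t\le\min(|A|,|B|)$ be a positive integer. If $R(x)$ counts the representations of $x$ as a sum of an element of $A$ and an element of $B$, then $\sum_x\min(R(x),t)\ge t\min(P,|A|+|B|-t)$.

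Letting $P\to\infty$ gives the following for finite unions of arcs $A,B\subseteq\mathbb T$ and $0<t<\min(\mu(A),\mu(B))$:
$$\int\min(1_A*1_B,\,t)\,d\mu\ \ge\ t\min\{1,\ \mu(A)+\mu(B)-t\}. \tag{5}$$

**Lemma 4.** Let $0<\alpha\le1$, $\lambda>0$ and $m=\lceil2/\alpha\rceil$. Let $S_1,\dots,S_m$ be nonnegative trigonometric polynomials on $\mathbb T$ with $\mu\{S_i\ge\lambda\}\ge\alpha$. Then $S_1*\dots*S_m\ge(\lambda\alpha^2/16)^m$ everywhere.

*Proof.* Let $E_i=\{S_i\ge\lambda\}$ and $\gamma=\alpha^2/16$. Define $A_1=E_1$ and $A_{i+1}=\{1_{A_i}*1_{E_{i+1}}\ge\gamma\}$. All these sets are finite unions of arcs, and $1_{E_1}*\dots*1_{E_i}\ge\gamma^{i-1}1_{A_i}$.

Apply (5) to $A_i$ and $E_{i+1}$ with $t=\alpha/4$. Its left side is at most $t\mu(A_{i+1})+\gamma$, so
$$\mu(A_{i+1})\ge\min\{1-\alpha/4,\ \mu(A_i)+\alpha/2\}.$$
By induction, $\mu(A_i)\ge\min\{1-\alpha/4,(i+1)\alpha/2\}$. In particular $\mu(A_{m-1})\ge1-\alpha/4$, so $1_{A_{m-1}}*1_{E_m}\ge3\alpha/4\ge\gamma$ everywhere. The claim follows from $S_i\ge\lambda1_{E_i}$. ∎

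The next lemma shows that a spectrum cannot decay quickly at every dyadic distance from its peak.

**Lemma 5.** Let $S\ge0$ be a trigonometric polynomial on $\mathbb T$ of degree less than $p$ and mean $1$. For every integer $J\ge1$ there is $h\in\{1,\dots,J\}$ such that
$$\mu\big\{S\ge\exp(-160\cdot2^{-h}p/J)\big\}\ge2^{-h-2}.$$

*Proof.* After a rotation, $S$ attains its maximum at $0$, and $S(0)\ge1$. Let $\chi=\ln(S(0)/S)\ge0$. By the Fejér–Riesz theorem, $S(\theta)=|g(e^{\mathrm i\theta})|^2$ for a polynomial $g$ of degree less than $p$.

Bernstein's inequality gives $|g'|\le p|g(1)|$ on the unit disk. Hence $|g(\rho)|\ge(1-p(1-\rho))|g(1)|$ for $1-1/p<\rho<1$. Since $\ln|g|$ is subharmonic,
$$\int\frac{1-\rho^2}{|e^{\mathrm i\theta}-\rho|^2}\,\chi\,d\mu\le\ln\frac{|g(1)|^2}{|g(\rho)|^2}\le-2\ln\big(1-p(1-\rho)\big).$$
Divide by $1-\rho$ and let $\rho\to1$. Fatou's lemma and $|e^{\mathrm i\theta}-1|\le|\theta|$ give
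$$\int_{-\pi}^{\pi}\frac{\chi(\theta)}{\theta^2}\,d\theta\le2\pi p .$$

One of the intervals $I_h=[\pi2^{-h},\pi2^{1-h}]$, $1\le h\le J$, contributes at most $2\pi p/J$ to this integral. The average of $\chi$ on it is then at most $8\pi^22^{-h}p/J$. By Markov's inequality, $\chi\le160\cdot2^{-h}p/J$ on at least half of $I_h$. Finally, $\mu(I_h)=2^{-h-1}$. ∎

**Proposition 6.** Let $J\ge1$ and $q=2^{J+4}$. The power spectrum of every unit filter satisfies
$$S^{*q}\ge\big(q^{-q}e^{-1280p/J}\big)^D\quad\text{on }\mathbb T^D .$$

*Proof.* Write $b=q^{-q}e^{-1280p/J}$. We first show that any nonnegative trigonometric polynomials $S_1,\dots,S_q$ on $\mathbb T$ of degree less than $p$ satisfy
$$S_1*\dots*S_q\ge b\prod_i\int S_i\,d\mu . \tag{6}$$
We may assume that all means equal $1$. Lemma 5 assigns a scale $h$ to each $S_i$. Since $q>\sum_{h=1}^J2^{h+3}$, some scale $h$ is assigned at least $m=2^{h+3}$ times. Apply Lemma 4 to $m$ of these polynomials with $\alpha=2^{-h-2}$. Their convolution is at least
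$$e^{-1280p/J}\,(2^{-h-4})^{2m}\ge b .$$
Convolving with the remaining probability densities preserves this bound, which proves (6).

Now write $\theta=(\theta_1,\theta')\in\mathbb T\times\mathbb T^{D-1}$, and let $\bar S(\theta')$ be the average of $S$ over $\theta_1$. In the integral defining $S^{*q}$, fix the last $D-1$ coordinates of all $q$ arguments and apply (6) to the resulting slices. This gives $S^{*q}(\theta)\ge b\,\bar S^{*q}(\theta')$. The marginal $\bar S$ is again a nonnegative trigonometric polynomial of mean $1$ and degree less than $p$ in each variable. Induction on $D$ finishes the proof. ∎

### 4.2 Candidate Filters

We produce a short list containing an approximation of $w$ in two ways. The first isolates one neuron. It needs no lower bound on the other output weights, because weight sharing separates the centres of mass of the neurons.

**Lemma 7.** Given $q\ge2$ and $\beta\in(0,1]$, one can compute a list of filters of norm at most $1$, with cost and time $\big(d(2r)^q/(\beta\varepsilon)\big)^{O(1)}$, that has the following property. If $S^{*q}\ge\beta^2$ and $\|a\|\ge\delta$, then some member is within $\delta$ of $w$.

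*Proof.* Let $V$ have columns $V_j=w_j^{\otimes q}$. It has at most $kr^q$ rows that can be nonzero, and we keep only those. By (4) and Parseval's identity, $\beta\|\gamma\|\le\|V\gamma\|\le\sqrt k\|\gamma\|$ for all $\gamma$.

Let $\Delta$ be the $d\times d$ diagonal matrix whose entry at pixel $t$, in every channel, is $\sum_{i=1}^Dt_in^{i-1}$. Set $\kappa_j=\langle w_j,\Delta w_j\rangle\in[0,d]$. Since $w_j$ is a shift of the unit vector $w_0$, we have $\kappa_j=\kappa_0+\sum_ij_in^{i-1}$. Thus $|\kappa_j-\kappa_{j'}|\ge1$ for $j\ne j'$.

Contracting the last two indices of $T_{2q+2}(a,w)$ with $I$ and with $\Delta$ gives
$$A=V\,\mathrm{diag}(a_j)\,V^\top,\qquad A'=V\,\mathrm{diag}(a_j\kappa_j)\,V^\top,\qquad \|A\|\le\|a\|_1\le\sqrt k .$$
Fix $j_0$ with $|a_{j_0}|\ge\delta/\sqrt k$, and put
$$B=A'-\kappa_{j_0}A,\qquad b=\frac{\beta\delta}{\sqrt k},\qquad \eta=\Big(\frac{b\beta\delta}{32k}\Big)^2 .$$

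An entry of $T_{2q+2}$ can be nonzero only if all its indices lie in one patch. We estimate these at most $kr^{2q+2}$ entries as in Section 3.3. We also try every value for $\kappa_{j_0}$ on a grid of spacing $\eta/(2\sqrt k)$ in $[0,d]$. Within the stated cost, one trial gives matrices with $\|\hat A-A\|\le\eta$ and $\|\hat B-B\|\le\eta$.

In each trial, compute a unit eigenvector $\xi$ for the largest eigenvalue of $\hat A^\top\hat A-\eta^{-1}\hat B^\top\hat B$. We analyze the accurate trial.

Let $\xi^*$ be the normalized component of $V_{j_0}$ orthogonal to the other columns. Then $\langle V_{j_0},\xi^*\rangle\ge\beta$, so $\|A\xi^*\|\ge b$, while $B\xi^*=0$. Therefore
$$\|\hat A\xi\|^2-\eta^{-1}\|\hat B\xi\|^2\ge(b-\eta)^2-\eta\ge b^2/2 .$$
It follows that $\|\hat A\xi\|\ge b/\sqrt2$ and $\|\hat B\xi\|^2\le4k\eta$. The latter gives $\|B\xi\|\le3\sqrt{k\eta}$.

Let $\gamma_j=a_j\langle V_j,\xi\rangle$. Then $A\xi=V\gamma$, and the separation of the $\kappa_j$ gives $\|B\xi\|^2\ge\beta^2\sum_{j\ne j_0}\gamma_j^2$. Hence
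$$\|\hat A\xi-\gamma_{j_0}V_{j_0}\|\le\eta+3k\sqrt\eta/\beta\le b\delta/8,\qquad |\gamma_{j_0}|\ge b/2 .$$

Reshape $\hat A\xi$ into a matrix whose rows correspond to the first tensor index, and let $v$ be its top left singular vector. The reshaped $\gamma_{j_0}V_{j_0}$ has rank one and column space spanned by $w_{j_0}$. The Eckart–Young theorem and the triangle inequality give
$$|\gamma_{j_0}|\,\|(I-vv^\top)w_{j_0}\|\le b\delta/4 .$$
So one of $\pm v$ is within $\delta$ of $w_{j_0}$. We list $\pm P_jv$ for all positions $j$ and all trials. ∎

The second way uses no queries. It covers the one-dimensional filters whose spectrum is too narrow for Lemma 4.

**Lemma 8.** Let $D=1$ and $0<\alpha\le1$. In time $(d/\varepsilon)^{O(1+\alpha r)}$ one can list filters of norm at most $1$ such that every unit filter with $\mu\{S\ge\delta^2/16\}<\alpha$ is within $\delta$ of a member.

*Proof.* For an offset $\vartheta\in[0,2\pi/p)$, the map
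$$F_\vartheta:\ w\mapsto\big(p^{-1/2}\,\hat w(\vartheta+2\pi i/p)\big)_{0\le i<p}$$
is unitary on $\mathbb C^r$. Its $i$-th block has squared norm $S(\vartheta+2\pi i/p)/p$.

For a uniformly random offset, the expected number of $i$ with $S(\vartheta+2\pi i/p)\ge\delta^2/16$ is less than $\alpha p$. Fix an offset for which this number is less than $\alpha p$, and make three changes.

1. Set the other blocks to zero.
2. Round the at most $2\alpha r$ remaining real coordinates towards zero, to multiples of $\delta/(4\sqrt{2r})$.
3. Invert the transform using an offset $\vartheta'$ on a grid, with $|\vartheta'-\vartheta|\le\delta/(4p)$.

Each change causes an error of at most $\delta/4$. For the last one, this is because $\|F_\vartheta^{-1}-F_{\vartheta'}^{-1}\|\le p|\vartheta-\vartheta'|$. Taking the real part increases neither the error nor the norm. The number of possible results is at most $O(1/\delta)\,(p+1)^{\alpha p}(1+8\sqrt{2r}/\delta)^{2\alpha r}$, and we list them all. ∎

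### 4.3 The Upper Bound

**Lemma 9.** Let $\mathcal L$ be a nonempty list of filters of norm at most $1$. Suppose that $\|a\|<\delta$, or that some member is within $\delta$ of $w$. Then a proper learner reaches error $\varepsilon$ with cost and time $|\mathcal L|\,(d/\varepsilon)^{O(1)}$.

*Proof.* For $\tilde w\in\mathcal L$, let $\psi_j=\sigma(\langle\tilde w_j,\cdot\rangle)$. Then
$$\|f_{\tilde a,\tilde w}-f\|^2-\|f\|^2=\sum_{j,j'}\tilde a_j\tilde a_{j'}\langle\psi_j,\psi_{j'}\rangle-2\sum_j\tilde a_j\langle f,\psi_j\rangle .$$
The Gram matrix is known in closed form (Cho and Saul, 2009). Since $\mathbb E(y\psi_j)^2=O(k)$, we can estimate each $\langle f,\psi_j\rangle$ within $\varepsilon^2/(16\sqrt k)$ at polynomial cost. This determines the right side within $\varepsilon^2/8$, uniformly over $\|\tilde a\|\le1$.

Minimize the estimated convex quadratic over the unit ball to accuracy $\varepsilon^2/8$, and keep the best pair over $\mathcal L$. By (1), some feasible pair has error at most $\varepsilon/4$. The output therefore has squared error at most $\varepsilon^2/16+3\varepsilon^2/8<\varepsilon^2$. ∎

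*Proof of Theorem 2, part 1.* Let $J=1+\lfloor\frac12\log_2(1+p/\ell)\rfloor$ and $q=2^{J+4}$. Then $p/J\le3\Phi$ and $\ln q=O(\ell)$, and
$$q\ell=O\big(\ell\sqrt{1+p/\ell}\big)=O(\ell+\Phi).$$
By Proposition 6, every filter satisfies $S^{*q}\ge\beta^2$ with $\ln(1/\beta)=O(\ell+\Phi)$. Lemmas 7 and 9 give cost and time $(d/\varepsilon)^{O(1)}e^{O(\Phi)}$. For $D\ge2$ we have $\Phi\le2\sqrt r$, so this proves the claim.

For $D=1$ we also need the second bound. Set $\alpha=r^{-1/2}$ and $q=\lceil2\sqrt r\rceil$. If $\mu\{S\ge\delta^2/16\}\ge\alpha$, Lemma 4 gives $S^{*q}\ge(\delta^2/(256r))^q$, so Lemma 7 applies. Otherwise Lemma 8 applies. We pass the union of the two lists to Lemma 9, for a total of $(d/\varepsilon)^{O(\sqrt r)}$. ∎

### 4.4 A Family of Nearly Orthogonal Networks

We place the output weights on the positions $(j,0,\dots,0)$ with $0\le j<p$, which exist because $n\ge2p-1$. The other grid axes then act as additional channels. So we may assume $D=1$, with $c=r/p$ channels.

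Identify a sequence with its generating polynomial, and let $a$ be the coefficient vector of $(1-z)^{p-1}$, scaled to unit norm. The polynomial $((1-z)/2)^{p-1}$ has $p$ coefficients whose absolute values sum to $1$, so its squared norm is at least $1/p$. Thus
$$\sum_ja_j=0,\qquad \|a\|_1^2\le p,\qquad |\hat a(\theta)|^2\le p\,\sin^{2p-2}(\theta/2). \tag{7}$$
Write $f_w=f_{a,w}$.

This output layer suppresses low frequencies, and our filters will have almost all their energy there. The next lemma shows that the network is nevertheless not negligible, because the Hermite coefficients of the ReLU decay slowly.

**Lemma 10.** Every unit filter satisfies $p^{-15/2}/576\le\|f_w\|^2\le p$.

*Proof.* The upper bound follows from $\|a\|_1^2\le p$. For the lower bound, let $t\ge1$. In each channel,
$$w(z)\equiv(1\mp z^t)\,w(z)\sum_{i=0}^{p-1}(\pm z^t)^i\pmod{z^p}.$$
Hence $1\le p\,\|(1\mp z^t)w\|$, which gives $|\langle w_j,w_{j'}\rangle|\le1-1/(2p^2)$ for $j\ne j'$. For $q=4p^3$ we obtain $\|T_q(a,w)\|^2\ge1-pe^{-2p}\ge1/2$. Now (3) and (2) give $\|f_w\|^2\ge q^{-5/2}/18=p^{-15/2}/576$. ∎

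The construction has two parameters, $H$ and $L$. Both are powers of two, $H$ exceeds a large absolute constant, and we require
$$J:=\log_2(H/L)\ge1,\qquad HJ\le p,\qquad H^24^L\le r . \tag{8}$$
Let $\theta_0=\pi2^{-J}$. For $\theta\in[-\pi,\pi]$, define the weight
$$\omega(\theta)=\exp\big(H\max(|\theta|-\theta_0,0)/20\big).$$

**Lemma 11.** Under (8), there is a set $\mathcal W$ of at least $e^{H/26}/(8p)$ unit filters with the following properties.

1. The power spectrum of each $w\in\mathcal W$ satisfies $\int\omega S\,d\mu\le168$.
2. Distinct $w,w'\in\mathcal W$ satisfy $|\langle w_j,w'_{j'}\rangle|\le2^{-L}$ for all $j,j'$.

*Proof.* Define
$$u(z)=\prod_{h=1}^J\Big(\frac{1+z^{2^{h-1}}}2\Big)^{H/2^h},\qquad U(\theta)=|u(e^{\mathrm i\theta})|^2=\prod_{h=1}^J\big(\cos^2(2^{h-2}\theta)\big)^{H/2^h}.$$
Then $\deg u=HJ/2\le p/2$ and $U\le1$.

From $1-\cos^2x\le x^2$ we get $U(\theta)\ge1-H^2\theta^2/8$. So $U\ge1/2$ for $|\theta|\le2/H$, and
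$$\bar U:=\int U\,d\mu\ge\frac1{\pi H}.$$
If $\pi2^{-h}\le|\theta|\le\pi2^{1-h}$, the $h$-th squared cosine is at most $1/2$. Consequently $U(\theta)\le2^{-H|\theta|/(2\pi)}\le e^{-H|\theta|/10}$ for $\theta_0\le|\theta|\le\pi$. Therefore
$$\int\omega U\,d\mu\le\bar U+\frac{20}{\pi H}\le21\,\bar U. \tag{9}$$

Form a random filter $G$ as follows. In each channel, multiply $u$ by an independent polynomial with $\lceil p/2\rceil$ independent standard Gaussian coefficients. The product has degree less than $p$. We can write $G=Mg$ with $g$ standard Gaussian, where
$$\|M\|\le1,\qquad N:=\|M\|_F^2=c\lceil p/2\rceil\,\bar U\ge\frac r{2\pi H}\ge\frac{4^LH}{2\pi}.$$

The variable $\|G\|^2$ has mean $N$ and variance at most $2N$. By (9), the variable $\int\omega\|\hat G\|^2d\mu$ has mean at most $21N$. Since $N\ge32$, the inequalities of Chebyshev and Markov show that, with probability at least $1/2$,
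$$\|G\|^2\ge N/2\qquad\text{and}\qquad\int\omega\|\hat G\|^2d\mu\le84N .$$
On this event $G/\|G\|$ has property 1.

We choose the filters one at a time. For a fixed vector $v$ of norm at most $1$, the variable $\langle G,v\rangle$ is a centred Gaussian of variance at most $1$. Hence
$$\Pr\big[|\langle G,v\rangle|>2^{-L}\sqrt{N/2}\big]\le2e^{-4^{-L}N/4}\le2e^{-H/26}.$$
Each filter $w'$ already chosen gives fewer than $2p$ distinct nonzero vectors $v=P_jw'_{j'}$. While fewer than $e^{H/26}/(8p)$ filters have been chosen, the union of these bad events has probability less than $1/2$. Another filter can therefore be added. ∎

**Proposition 12.** Distinct $w,w'\in\mathcal W$ satisfy $|\langle f_w,f_{w'}\rangle|\le\Gamma$, where $\Gamma=p\,e^{-H/370}$.

*Proof.* We split the sum (3) at $Q=2^J/256$. The term $q=0$ vanishes by (7).

Let $1\le q\le Q$, and let $\theta_1,\dots,\theta_q\in[-\pi,\pi]$ be independent with density $S$. Since $q\theta_0\le\pi/4$, the event $|\sum_i\theta_i|\ge\pi/2$ implies $\prod_i\omega(\theta_i)\ge e^{\pi H/80}$. By Markov's inequality and $q\le H/256$, its probability is at most
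$$168^q\,e^{-\pi H/80}\le e^{-H/60}.$$
Using (4), (7) and $H\le p$, we get
$$\|T_q(a,w)\|^2=\mathbb E\,\Big|\hat a\Big(\sum_i\theta_i\Big)\Big|^2\le p\,2^{1-p}+p\,e^{-H/60}\le2p\,e^{-H/60}.$$
The same bound holds for $w'$. By the Cauchy–Schwarz inequality it also holds for $|\langle T_q(a,w),T_q(a,w')\rangle|$.

For $q>Q$, property 2 of Lemma 11 gives
$$|\langle T_q(a,w),T_q(a,w')\rangle|\le\|a\|_1^2\,2^{-LQ}\le p\,2^{-H/256}\le p\,e^{-H/370}.$$
Summing with $\sum_q\sigma_q^2=1/2$ proves the claim. ∎

### 4.5 The Lower Bound

*Proof of Theorem 2, part 2.* For large $C$, the assumption $\Psi\ge C\ell$ makes $r$, $p$ and $p/\ell$ as large as we need.

**Parameters.** Let $H$ be the largest power of two not exceeding $\Psi/8$. Then $C\ell/16\le\Psi/16\le H\le p$.

- If $H\ge r^{1/4}$, take $L=1$, so that $H^24^L\le r$. Here $p\ge r^{1/4}\ge\ell^2$, and therefore $J\le\log_2p\le3\ln(2+p/\ell)$.
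- Otherwise, let $L$ be the largest power of two not exceeding $\frac14\log_2r$. Then $H^24^L\le r$ and $\ell/8\le L\le H/2$. Hence $H/L\le p/\ell$, and again $J\le3\ln(2+p/\ell)$.

In both cases $H\le\Phi/8$ gives $HJ\le p$, so (8) holds.

**Targets and labels.** The targets are $f_w/p$ for $w\in\mathcal W$. They share the output layer $a/p$. By Lemma 10 and Proposition 12,
$$\|f_w-f_{w'}\|^2\ge p^{-15/2}/288-2\Gamma>4p^{-8}\qquad(w\ne w').$$
So any hypothesis is within $p^{-5}$ of at most one target.

If $|f_w(x)|\le p$, let $y\in\{-1,1\}$ have mean $f_w(x)/p$. Otherwise let $y=f_w(x)/p$. The noise has conditional mean zero, conditional variance at most $1$, and magnitude at most $2$. Since $|f_w(x)|\le\sqrt p\,\max_{j<p}|\langle w_j,x\rangle|$, the second case has probability $\zeta\le2pe^{-p/2}$.

**Answering queries.** We use the decomposition of Bshouty and Feldman (2002). For a query $\phi$, write $\phi(x,\pm1)=\phi_0(x)\pm\psi(x)$, where $|\phi_0|,|\psi|\le1$. Then
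$$\Big|\mathbb E\phi-\mathbb E\phi_0-\frac{\langle f_w,\psi\rangle}p\Big|\le2\zeta+\frac{\|f_w\|}p\sqrt\zeta\le3\sqrt{2p}\,e^{-p/4}.$$
Let $\tau=\sqrt{2\Gamma}$, which is at most $e^{-H/800}$. The right side above is at most $\tau/2$. Thus the answer $\mathbb E\phi_0$, which does not depend on $w$, is valid at tolerance $\tau$ whenever $|\langle f_w,\psi\rangle|\le\tau$. For a correlational query $\psi$ with exact labels, the answer $0$ is valid under the same condition. We call these the *default* answers.

**Counting.** The remaining argument is standard (Szörényi, 2009). Suppose $m\ge1$ filters satisfy $|\langle f_w,\psi\rangle|>\tau$. Summing their networks with the appropriate signs and applying the Cauchy–Schwarz inequality gives $m^2\tau^2\le mp+m^2\Gamma$. Hence $m\le p/\Gamma=e^{H/370}$.

Consider a learner of cost at most $e^{H/800}$, and an oracle that gives the default answer whenever it is valid. Fix the learner's random bits and run it on default answers. This run agrees with the true one for all but $e^{H/800}e^{H/370}$ targets. Its output is accurate for at most one target. For a uniformly random $w\in\mathcal W$, the success probability is therefore at most
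$$8p\,e^{-H/26}\big(1+e^{H/800+H/370}\big)<2/3 .$$
Since $H\ge\Psi/16$, the theorem follows. ∎

## 5. Extensions to Other Layers and Learners

### 5.1 Strided Convolution

**Proposition 13.** Consider a filter of side $p_0$ with $c$ channels and stride $s\le p_0$, and set $r=c(sp)^D$ for the following values of $p$. Part 1 of Theorem 2 holds with $p=\lceil p_0/s\rceil$. Part 2 holds with $p=\lfloor p_0/s\rfloor$, provided there are at least $p$ patches along some axis.

*Proof.* Regard each block of $s^D$ pixels as one pixel with $cs^D$ channels. The layer then has stride one.

Its filters have side $\lceil p_0/s\rceil$ after padding with zeros. Tensor entries that involve padded input coordinates are zero and need no queries. Before applying Lemma 9, project each candidate onto the original support. This does not increase its distance from $w$, and it keeps the learner proper.

Conversely, the class contains every filter of side $\lfloor p_0/s\rfloor$ on the blocked grid, so Section 4.4 applies. ∎

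For a single-channel signal, filter size $p_0$ and stride $s$, this gives polynomial time under Gaussian inputs whenever $s=\Omega(p_0/\log p_0)$. If $s=o(p_0/\log p_0)$ and the input length is between $2p_0$ and $\mathrm{poly}(p_0)$, no statistical query learner has polynomial cost.

### 5.2 Leaky Activations

Theorem 2 also holds for $\max(t,\nu t)$ with fixed $0\le\nu<1$, with constants depending on $\nu$. This activation equals $(1-\nu)\sigma(t)+\nu t$. It is 1-Lipschitz and positively homogeneous, and its Gram matrix has a closed form. Its squared Hermite coefficients sum to at most $1$, and those in (2) are multiplied by $(1-\nu)^2$. The proofs use nothing else about the activation.

### 5.3 Gradient Methods

Let $g_\vartheta$ be any model with square-integrable partial derivatives. A coordinate of the gradient of its population squared loss is $2\langle g_\vartheta,\partial_ig_\vartheta\rangle-2\langle f,\partial_ig_\vartheta\rangle$. The first term does not involve the target, and the second is a rescaled correlational query.

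Suppose each coordinate may carry an adversarial error of size $2e^{-c_0\Psi/2}\|\partial_ig_\vartheta\|$. Under the conditions of part 2, reaching error $p^{-5}$ then takes $e^{\Omega(\Psi)}$ coordinate evaluations. This holds for every student architecture and initialization, even with exact labels.

## 6. Comparison with Existing Bounds

Table 1 lists the guarantees for one filter. The last four rows are specialized to a $p\times p$ filter with a bounded number of channels and stride one, on an image of side at least $2p-1$. In that case $k\ge p^2$.

| Result | Output layer | Patches | Cost |
|---|---|---|---|
| Goel et al. (2018) | average pooling | overlapping | polynomial |
| Zheng (2026); Diakonikolas et al. (2026) | positive | arbitrary | polynomial |
| Du et al. (2018); Cao and Gu (2019) | signed | disjoint | polynomial |
| Du and Goel (2018) | signed | overlap below one half | polynomial |
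| Search over a cover of all filters | signed | stride one | $(d/\varepsilon)^{O(p^2)}$ |
| Diakonikolas and Kane (2024) | signed | stride one | $(d/\varepsilon)^{O(k)}$ |
| Theorem 2, part 1 | signed | stride one | $2^{O(p/\log p)}(d/\varepsilon)^{O(1)}$ |
| Theorem 2, part 2 | signed and known | stride one | at least $2^{\Omega(p/\log p)}$ |

*Table 1: Guarantees for learning a network with one convolutional filter.*

The algorithm lowers the exponent from order $p^2\log(d/\varepsilon)$ to order $p/\log p$. The lower bound shows that, for statistical query learners, the polynomial guarantees in the first four rows cannot be extended to signed weights and stride one together. The results of Goel et al. (2018) and Du and Goel (2018) cover non-Gaussian symmetric inputs, which our algorithm does not.

## 7. Conclusion

We determined the statistical query complexity of learning one convolutional filter with an arbitrary output layer, under Gaussian inputs and zero-mean label noise. The exponent is tight up to a constant for images and for one-dimensional signals with at least $p$ channels. Both bounds rest on how fast the power spectrum of a short filter can decay across dyadic scales.

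Two questions remain. For one-dimensional signals with few channels, our exponents differ by a logarithmic factor. For exact labels, our lower bound covers only correlational queries. Algorithms that transform exact labels nonlinearly can be more powerful (Chen et al., 2021), and we do not know whether they can learn this model in polynomial time.
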